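# Tolerance Thresholds for Entropy Concentration of Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropy concentration says that most allocations of balls to bins that satisfy linear constraints agree with the maximum entropy vector. Real equality constraints must be given a tolerance. We determine how small it may be in two settings.

In the first there are $m\to\infty$ bins, a known number $n\asymp m$ of balls, and $k=o(m)$ constraints with data of length $O(m)$. The constraint matrix is a standard Gaussian perturbation of a matrix with columns of bounded length. To exponential order, a tolerance $\tau\le\sqrt m$ matters only through $I=k\ln(\sqrt m/\tau)$. Maximum entropy predicts aggregate counts correctly while $I$ is at most the entropy of independent Poisson counts with the maximum entropy means. Above this threshold, and up to a second explicit one, solutions still exist, but $e^{o(m)}$ count vectors carry almost all allocations and a different entropy governs them. There maximum entropy misplaces a fixed fraction of the balls, unless the data are close to those of the uniform vector. The main tool shows that Gaussian constraints thin *every* sufficiently large set of integer vectors of length $O(\sqrt m)$ in the expected proportion, up to a factor $e^{O(k)}$.

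In the second setting the matrix is fixed, the number of balls is unknown but bounded by the constraints, and the data are scaled. We give necessary and sufficient Diophantine conditions for concentration, and for Gaussian fluctuations, to hold locally uniformly in the data at every fixed fraction of a given bounded tolerance.

**Keywords:** maximum entropy, counts, concentration, linear constraints, tolerances, freezing, Diophantine approximation

## 1 Introduction

The maximum entropy method, MaxEnt, has a justification that needs only counting. Jaynes [Jay83] observed that nearly all ways of placing many balls in bins, subject to linear constraints, give counts close to the vector of largest entropy. Oikonomou [Oik16] extended this to an unknown number of balls. A count vector $\nu\in\mathbb N^m$ with sum $n$ has $\#\nu=n!/\prod_i\nu_i!$ *realizations*, and for a set $\mathcal B$ we write $\#\mathcal B=\sum_{\nu\in\mathcal B}\#\nu$. The realizations concentrate around the maximizer $x^*$ of the generalized entropy
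$$G(x)=-\sum_i x_i\ln x_i+\Big(\sum_i x_i\Big)\ln\Big(\sum_i x_i\Big).$$
This method is called MaxGEnt, and it reduces to MaxEnt when the sum is fixed. We put $G^*=G(x^*)$.

Real equations $A\nu=b$ usually have no integral solution, so they are replaced by $\|A\nu-b\|_\infty\le\tau$. In [OG16, Oik16, Oik24] the tolerance $\tau$ is made large enough to admit a rounding of $x^*$. But $x^*$ does not depend on $\tau$, so counting justifies the method only as far as its outcome does not depend on $\tau$ either. We ask how far $\tau$ can be reduced, and what replaces maximum entropy beyond that point.

**Example 1.1.** Take the single constraint $\nu_1+\sqrt2\,\nu_2=100$, for which $x^*\approx(47.3,37.2)$. With $\tau=0.5$, the neighbouring vector $(48,37)$ is a solution. With $\tau=0.02$, the solutions are $(100,0)$, $(59,29)$, $(42,41)$ and $(1,70)$. With $\tau=0.01$, only $(100,0)$ and $(1,70)$ remain. The problem is still solvable, but $x^*$ says nothing about its solutions.

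Our main results, Theorems 4.1 and 4.2, show that with many bins and generic coefficients this behaviour obeys an exact law. Their setting, stated precisely in (2.1), has $n\asymp m$ balls and $k=o(m)$ constraints whose coefficients carry Gaussian perturbations. Three quantities decide the outcome.

| Quantity | Meaning |
|---|---|
| $I=k\ln(\sqrt m/\tau)$ | precision of the constraints |
| $H_1$ | entropy of independent Poisson counts with means $x_i^*$ |
| $H_0$ | entropy of $m$ independent geometric counts with mean $n/m$ |

*Table 1.1: The precision and its two thresholds.*

> *TC:* In the setting (2.1), the following hold with probability tending to 1. Strict inequalities are understood with a gap of order $m$.
>
> 1. If $I\le H_1$, there are $e^{G^*-I+o(m)}$ realizations, and their aggregate counts agree with $x^*$.
> 2. If $H_1<I<H_0$, almost all realizations belong to $e^{o(m)}$ count vectors. Their aggregate counts agree with the maximizer of another entropy $G_\beta$, $0<\beta<1$. They disagree with $x^*$ unless $b$ is close to the data of the uniform vector.
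> 3. If $I>H_0$, there are no solutions.

The entropies $G_\beta$ are introduced in §2. The thinning theorem behind *TC* is proved in §3, and *TC* itself in §4. In §5 we return to the setting of [Oik16], with a fixed matrix, an unknown sum, and data scaled by $c\to\infty$. Theorem 5.1 gives a criterion for every full-rank system of equalities that bounds the sum. For almost every such system the critical tolerance is $c^{-(m-k)/k}$ for concentration and $c^{-(m-k)/2k}$ for Gaussian fluctuations, up to a logarithmic factor whose critical exponent we determine.

#### Significance

In its setting, *TC* gives the exact range of the counting argument: the precision of the data must not exceed the entropy of the *count vector*. That entropy is of order $m$, far below the entropy $G^*\asymp m\ln m$ of the allocation. Beyond this range there is still a convex variational principle. It interpolates between Shannon's entropy and the Bose–Einstein entropy, although allocations are counted in the same way throughout. Failure does not require a minute tolerance: in Example 4.1 it occurs at $\tau=1$.

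#### Related work

The bounds of [Oik16, Oik24] require a tolerance of the order of the largest $\ell_1$ norm of a row of $A$. Grünwald [Grü08] treats exact constraints for a fixed lattice-valued statistic. Neither approach reaches small tolerances with real coefficients.

For vectors of signs, the smallest tolerance at which random equations are solvable was found in [KKLO86, BCP01] for one equation, and in [TMR20] for $k=o(m)$ equations. Those results are sharper than ours in that special case. The case $k\asymp m$ is the symmetric perceptron [APZ19, PX21, ALS21]. These works concern unweighted solutions in the whole cube. Here the weights vary exponentially, and we must find solutions in sets with no symmetry.

Adding constraints one at a time is Talagrand's method [Tal11], which Nakajima and Sun [NS23] developed for windows of fixed width. In Theorem 3.1 the window may be exponentially narrow, and its position may depend on the point. Lemma 3.1 is an elementary relative of Eldan's measure decompositions [Eld20].

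The mechanism in part 2 of *TC* is the freezing of Derrida's random energy model [Der81], which Mertens [Mer00] connected with number partitioning. The laws that appear are those of Conway and Maxwell [CM62]. Our model of generic coefficients comes from smoothed analysis [ST04]. Section 5 uses classical transference [Cas57]; see [Bre05] for Diophantine conditions in local limit theorems.

## 2 The entropies $G_\beta$

### 2.1 Generic constraints

We write $|\cdot|$ for the Euclidean norm of a vector or the cardinality of a set, and $D(\cdot\|\cdot)$ for relative entropy. Fix $R\ge1$. In §2 and §4 we consider any sequence of problems, with $m\to\infty$, such that
$$1\le k=o(m),\quad m/R\le n\le Rm,\quad |b|\le Rm,\quad 0<\tau\le\sqrt m,\quad A=A_0+\Xi. \tag{2.1}$$
Here $A_0$ is a $k\times m$ matrix whose columns $a_i^0$ have length at most $R$, and $\Xi$ has independent standard normal entries. Only $\Xi$ is random. Since $R$ is arbitrary, rescaling covers any fixed number of constraints with bounded coefficients, perturbed by an arbitrarily small fixed amount.

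Let $a_i$ be the columns of $A$, and define
$$\mathcal C=\Big\{x\ge0:\sum_i x_i=n,\ Ax=b\Big\},\qquad \mathcal N=\Big\{\nu\in\mathbb N^m:\sum_i\nu_i=n,\ \|A\nu-b\|_\infty\le\tau\Big\}.$$
With $u=n/m$ we have $H_0=m\big((1+u)\ln(1+u)-u\ln u\big)$. Unless stated otherwise we assume, for a fixed $\varepsilon>0$, that
$$I\le H_0-\varepsilon m. \tag{2.2}$$

"With high probability" (w.h.p.) means with probability tending to 1. Random $o(m)$ terms are meant in probability. The positive constants $C$ and $\kappa$ may change from line to line. They depend only on $R$, $\varepsilon$ and other parameters declared fixed.

### 2.2 Maximization

Put $U(\nu)=\sum_i\ln\nu_i!$. For a product law $q$ on $\mathbb N^m$, let $\bar q$ be its mean, $H(q)$ its entropy, and $U(q)=E_qU$. We consider the concave program
$$F(I)=\max\{H(q)-U(q)-I:\ \bar q\in\mathcal C,\ H(q)\ge I\}. \tag{2.3}$$
The motivation is that $q$ has about $e^{H(q)}$ typical vectors, each with about $n!\,e^{-U(q)}$ realizations. One expects a fraction $e^{-I}$ of them to be solutions, provided that this leaves at least one.

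For $T\ge1$ and $h\in\mathbb R$, define
$$\Psi(T,h)=T\ln\sum_{j\ge0}\Big(\frac{e^{hj}}{j!}\Big)^{1/T},\qquad q_{T,h}(j)=\Big(\frac{e^{hj-\Psi(T,h)}}{j!}\Big)^{1/T}.$$
This is a Conway–Maxwell–Poisson law, and it is Poisson when $T=1$. Denote its mean by $\phi_T(h)$. By the Gibbs variational principle, $\Psi$ is the maximum of $TH(q)+h\bar q-U(q)$ over laws on $\mathbb N$. So $\Psi$ is convex, with $\partial_T\Psi=H(q_{T,h})$ and $\partial_h\Psi=\phi_T(h)$. Successive probabilities have ratio at most $2^{-1/T}$ once $j\ge2e^h$. Hence, for bounded $T$ and every $r\ge1$,
$$\sum_j j^r q_{T,h}(j)\le C_r(1+e^h)^r. \tag{2.4}$$

For $p=(T,\lambda_0,\lambda)\in[1,\infty)\times\mathbb R\times\mathbb R^k$, put $h_i=\lambda_0+\lambda\cdot a_i$ and $q_p=\bigotimes_i q_{T,h_i}$. The dual function is
$$\Phi(p)=\sum_i\Psi(T,h_i)-\lambda_0n-\lambda\cdot b-TI,$$
with gradient $\big(H(q_p)-I,\ \sum_i(\bar q_p)_i-n,\ A\bar q_p-b\big)$. From the definitions,
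$$-U(\nu)=\Phi(p)+T\big(I+\ln q_p(\nu)\big)-\lambda_0\Big(\sum_i\nu_i-n\Big)-\lambda\cdot(A\nu-b). \tag{2.5}$$
Averaging over any $q$ with $\bar q\in\mathcal C$ gives
$$H(q)-U(q)-I=\Phi(p)-T\,D(q\|q_p)-(T-1)\big(H(q)-I\big). \tag{2.6}$$

Proofs not given in the text are in the Appendix.

**Proposition 2.1.** *W.h.p., $\Phi(p)\ge\kappa m|p|-Cm$ for all $p$. For large $m$, the function $\bar\Phi=E\Phi$ satisfies the same bound. Both claims hold, with uniform constants, if $\Xi$ is multiplied by a number in $[1/2,1]$.*

So w.h.p. $\Phi$ has a bounded minimizer $p^*$. At that point $\bar q_{p^*}\in\mathcal C$ and $H(q_{p^*})\ge I$, with equality if $T>1$. By (2.6), $q^I=q_{p^*}$ is the unique solution of (2.3), and $F(I)=\Phi(p^*)$.

For $I=0$ we must have $T=1$. A Poisson law with mean $x$ has $H-U=\sum_i(x_i-x_i\ln x_i)$. So $q^0$ is the Poisson law with mean $x^*$, and
$$H_1=H(q^0),\qquad \ln n!+F(0)=G^*+O(\ln n).$$
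Using (2.6) at $I=0$ we obtain
$$\ln n!+F(I)=G^*-I-D(q^I\|q^0)+O(\ln n). \tag{2.7}$$
If $I\le H_1$, then $q^I=q^0$. If $I>H_1$, then $T>1$, since otherwise $q^I$ would also solve the problem for $I=0$. In both cases $H(q^I)=\max(H_1,I)$.

Finally, define
$$G_\beta(x)=\max\{H(q)-\beta U(q):\bar q=x\}.$$
By (2.6), the mean of $q^I$ maximizes $G_\beta$ over $\mathcal C$ for $\beta=1/T$. On $\mathcal C$, the function $G_1$ differs from $G$ by a constant. The function $G_0(x)=\sum_i\big((1+x_i)\ln(1+x_i)-x_i\ln x_i\big)$ is the Bose–Einstein entropy.

### 2.3 Non-random multipliers

Let $\bar p=(T,\lambda_0,\lambda)$ minimize $\bar\Phi$. It is non-random and bounded. Let $\mathbb Q$ be the law of $(A,\nu)$ when $\nu$ is drawn from $q_{\bar p}$ given $A$. Under $\mathbb Q$ the pairs $(a_i,\nu_i)$ are independent. Each $h_i$ is Gaussian with bounded mean and variance. So by (2.4) every moment of $\nu_i$ is bounded, and also $E_{\mathbb Q}\nu_i\ge\kappa$.

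Put $\bar H=E\,H(q_{\bar p})$ and $\bar F=\bar\Phi(\bar p)$. The optimality conditions and (2.5) give
$$\begin{gathered}E_{\mathbb Q}\sum_i\nu_i=n,\qquad E_{\mathbb Q}A\nu=b,\qquad \bar H\ge I,\qquad (T-1)(\bar H-I)=0,\\ \bar F=\bar H-E_{\mathbb Q}U-I.\end{gathered} \tag{2.8}$$

Let $S=\sum_iS_i(a_i,\nu_i)$, with non-random measurable $S_i$. We call $S$ a *simple statistic* if all $|S_i|\le1$, or if $S_i=-\ln q_{T,h_i}(\nu_i)$ for all $i$. Write $\bar S=E_{\mathbb Q}S$.

**Proposition 2.2.**

1. *Both $F(I)$ and $\Phi(\bar p)$ equal $\bar F+o(m)$, and $D(q^I\|q_{\bar p})=o(m)$.*
2. *If $S$ is simple and $|s|\le1/4$, then $E_{\mathbb Q}\exp\big(s(S_i-E_{\mathbb Q}S_i)\big)\le e^{Cs^2}$.*
3. *If $S$ is simple and $0<s\le1/4$ is fixed, then, simultaneously for all laws $q$,*
$$|E_qS-\bar S|\le D(q\|q_{\bar p})/s+Csm+o(m),$$
*with $C$ independent of $s$. In particular, $E_{q^I}S=\bar S+o(m)$ and $\bar H=\max(H_1,I)+o(m)$.*

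## 3 Thinning by Gaussian constraints

Here we show that narrow Gaussian constraints retain the expected proportion of any sufficiently large set. Fix $R\ge1$ and $0<\varepsilon\le1$, and let $m$ be large. Throughout this section $0<\delta\le1$, and $L\subset\mathbb Z^m$ consists of vectors of length at most $R\sqrt m$.

### 3.1 Nearly orthogonal pieces

The points of $L$ may be strongly correlated, which defeats a direct second moment estimate. So we cut $L$ into pieces, in each of which the correlation comes from a single direction.

**Proposition 3.1.** *There is $\omega=\omega(\varepsilon)\in(0,1)$ such that at most $e^{\varepsilon m/8}$ points of $L$ lie within distance $\omega\sqrt m$ of any given two-dimensional subspace.*

**Lemma 3.1.** *Suppose that $\delta|L|\ge e^{\varepsilon m/2}$. Then at least half of $L$ is covered by disjoint subsets $P$, each with a unit vector $\hat z$, such that:*

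1. *$\delta|P|\ge\frac14e^{\varepsilon m/4}$.*
2. *For $\nu\in P$, the component $\nu^\perp$ orthogonal to $\hat z$ has length at least $\omega\sqrt m$.*
3. *Put $e_\nu=\nu^\perp/|\nu^\perp|$. For every unit vector $w$ and $s\ge0$, the fraction of $\nu\in P$ with $|w\cdot e_\nu|\ge s$ is at most $30e^{-\kappa ms^2}$.*

### 3.2 One constraint

Assume that $\delta|L|\ge e^{\varepsilon m/2}$. Give each $\nu\in L$ a target $t(\nu)\in\mathbb R$ with $|t(\nu)|\le B\sqrt m$, where $B\ge1$. Let $\xi$ be a standard Gaussian vector, and say that $\nu$ *survives* if $|\xi\cdot\nu-t(\nu)|\le\delta\sqrt m$. If $P'$ is the set of survivors in $P\subset L$, the *loss* of $P$ is
$$\ell(P)=\min\big(m,\ \ln^+(\delta|P|/|P'|)\big).$$

Take a piece $P$ from Lemma 3.1, and condition on $g=\xi\cdot\hat z$. The variables $Z_\nu=\xi\cdot e_\nu$ are standard normal and independent of $g$. The point $\nu$ survives if $Z_\nu$ lies in the interval $J_\nu$ with centre $(t(\nu)-g\,\hat z\cdot\nu)/|\nu^\perp|$ and half-length $\delta/R$. These intervals lie in $[-K,K]$, where $K=1+(B+R|g|)/\omega$. So their probabilities satisfy $\pi_\nu\ge\kappa\delta e^{-K^2/2}$. Put
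$$N=\frac1{|P|}\sum_{\nu\in P}\frac{\mathbf 1\{Z_\nu\in J_\nu\}}{\pi_\nu},$$
which has conditional mean 1. We bound its conditional variance, assuming that $K^4\le m$.

Let $\rho=e_\nu\cdot e_{\nu'}$ and $\rho_0=\sqrt{1-\omega^2/R^2}$. If $|\rho|>\rho_0$, then $\nu'$ is within $\omega\sqrt m$ of the span of $\hat z$ and $e_\nu$. By Proposition 3.1, such pairs form a fraction at most $4\delta e^{-\varepsilon m/8}$ of all pairs. For them we bound the joint probability by $\pi_{\nu'}$.

If $|\rho|\le\rho_0$, the ratio of the joint density of $(Z_\nu,Z_{\nu'})$ to the product of its marginals, at $(s,s')\in[-K,K]^2$, is
$$\frac1{\sqrt{1-\rho^2}}\exp\frac{2\rho ss'-\rho^2(s^2+s'^2)}{2(1-\rho^2)}=e^{\rho ss'+O(\rho^2K^2)}\le1+\rho ss'+C\rho^2K^4e^{C|\rho|K^2}.$$

Let $s_\nu=E(Z_\nu\mid Z_\nu\in J_\nu)$, and let $\langle\cdot\rangle$ denote the average over independent uniform $\nu,\nu'\in P$. The two cases together give
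$$\operatorname{Var}(N\mid g)\le\langle\rho s_\nu s_{\nu'}\rangle+CK^4\big\langle\rho^2e^{C|\rho|\sqrt m}\big\rangle+Ce^{K^2/2-\varepsilon m/8}.$$
The first term equals $|\langle s_\nu e_\nu\rangle|^2$, which is at most $K^2\max_{|w|=1}\langle(w\cdot e_\nu)^2\rangle$. By part 3 of Lemma 3.1, both this maximum and the average in the second term are at most $C/m$. So Chebyshev's inequality gives
$$\Pr(N<1/2\mid g)\le CK^4/m.$$
This bound is trivially true when $K^4>m$. If $N\ge1/2$, at least a fraction $\frac12\min_\nu\pi_\nu$ of $P$ survives, so $\ell(P)\le CK^2$. Therefore $E\ell(P)\le C\,EK^4\le CB^4$.

Now let $\bar\ell$ be the average loss of the pieces, weighted by size. The pieces with loss at most $2\bar\ell$ contain at least a quarter of $L$. So $\ell(L)\le2\bar\ell+\ln4$ if $2\bar\ell<m$, and this is trivial otherwise. We have proved the following.

**Lemma 3.2.** *If $\delta|L|\ge e^{\varepsilon m/2}$ and all $|t(\nu)|\le B\sqrt m$, with $B\ge1$, then $E\ell(L)\le CB^4$. The constant does not depend on $B$ or $\delta$.*

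### 3.3 Many constraints

**Theorem 3.1.** *For $R\ge1$ and $0<\varepsilon\le1$ there is a constant $C$ with the following property. Let $L\subset\mathbb Z^m$ consist of vectors of length at most $R\sqrt m$, and let $0<\delta\le1$ satisfy $\delta^k|L|\ge e^{\varepsilon m}$. Give each $\nu\in L$ a target $t(\nu)\in\mathbb R^k$ with $\sum_rt_r(\nu)^4\le R^4km^2$. For a standard Gaussian $k\times m$ matrix $\Xi$, put*
$$L'=\{\nu\in L:\|\Xi\nu-t(\nu)\|_\infty\le\delta\sqrt m\}.$$
*Then, for $0<s\le\varepsilon m/2$,*
$$\Pr\big(e^{-s}\delta^k|L|\le|L'|\le e^{s}\delta^k|L|\big)\ge1-Ck/s.$$

*Proof.* By enlarging $C$ we may assume that $s/k$, and hence $m$, is large.

A point of length at least $\omega\sqrt m$ lies in $L'$ with probability at most $(\delta/\omega)^k$. By Proposition 3.1 there are at most $\delta^k|L|$ other points. So $E|L'|\le2\omega^{-k}\delta^k|L|$, and Markov's inequality gives the upper bound.

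For the lower bound, classify the points by the integers $B_r=1+\lfloor|t_r(\nu)|/\sqrt m\rfloor$, $1\le r\le k$. Since $\sum_rB_r^4\le16R^4k$, there are at most $2^{16R^4k}$ classes. The largest class $L_0$ therefore has $|L_0|\ge e^{-s/2}|L|$.

Impose the rows one at a time, obtaining sets $L_0\supset L_1\supset\cdots$. Stop if the accumulated loss exceeds $s/2$. Before stopping we have
$$\delta|L_{r-1}|\ge e^{-s}\delta^k|L|\ge e^{\varepsilon m/2},$$
so Lemma 3.2 applies to row $r$, given the earlier rows. The expected accumulated loss is thus at most $C\sum_rB_r^4\le Ck$. The probability of stopping is at most $Ck/s$, and if we never stop, then $|L_k|\ge e^{-s}\delta^k|L|$. ∎

## 4 Concentration with many bins

We return to (2.1) and (2.2). We bound the realizations of $\mathcal N$ from below, then bound those of its atypical subsets from above, and compare.

### 4.1 Realizations of the solution set

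The law $q_{\bar p}$ depends on $A$, whereas Theorem 3.1 needs a set independent of the matrix. So we hold back a small part of the randomness. Fix $0<\gamma\le\min(\varepsilon,1)/2$ and write
$$A=A'+\gamma\Xi'',\qquad A'=A_0+\sqrt{1-\gamma^2}\,\Xi',$$
with independent standard Gaussian matrices $\Xi'$ and $\Xi''$. Apply §2.3 to $A'$ and $I'=I+\gamma m$, marking the resulting objects with primes. By (2.4), $|\bar\Phi'-\bar\Phi|\le C\gamma m$ on bounded sets. Hence
$$\bar F'\ge\bar F-C\gamma m, \tag{4.1}$$
with $C$ independent of $\gamma$.

Draw $(A',\nu)$ from $\mathbb Q'$. We first correct the sum of $\nu$. Let $J$ consist of the first $\lceil B_1\sqrt m\rceil$ bins, and let $d=n-\sum_{i\notin J}\nu_i$. By (2.8), $d$ has mean between $\kappa|J|$ and $C|J|$, and its variance is $O(m)$. So $0\le d\le C|J|$ except with probability $O(B_1^{-2})$. In that case replace the entries in $J$ by nearly equal integers with sum $d$, and call the result $\tilde\nu$. Otherwise put $\tilde\nu=\nu$.

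By (2.8), each coordinate of $A'\nu-b$ is a sum of independent centred variables with bounded fourth moments. The correction changes coordinate $r$ by at most $\sum_{i\in J}|a'_{ri}|(\nu_i+C)$. So each coordinate of $A'\tilde\nu-b$ has fourth moment $O(B_1^4m^2)$.

Choose $B_1$ and then $B_2$ large, depending on $\gamma$. By the inequalities of Markov and Chebyshev, with $\mathbb Q'$-probability at least $1-\gamma$ the correction succeeds and
$$\begin{gathered}\ln q_{\bar p'}(\nu)\le-\bar H'+\gamma m/4,\qquad U(\tilde\nu)\le E_{\mathbb Q'}U+\gamma m,\\ |\nu|,\ |\tilde\nu|\le B_2\sqrt m,\qquad \|A'\tilde\nu-b\|_4^4\le B_2km^2.\end{gathered}$$
Thus, with probability at least $1-2\gamma$ over $A'$, these $\nu$ have $q_{\bar p'}$-measure at least $1/2$. There are then at least $\frac12e^{\bar H'-\gamma m/4}$ of them. The map $\nu\mapsto\tilde\nu$ is at most $(B_2\sqrt m+1)^{|J|}=e^{o(m)}$ to one on them, so its image $L$ satisfies
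$$|L|\ge e^{\bar H'-\gamma m/2}\ge e^{I+\gamma m/2}.$$

Given $A'$, apply Theorem 3.1 to $L$ and $\Xi''$, with
$$\delta=\tau/\sqrt m,\qquad t(\nu)=(b-A'\nu)/\gamma,\qquad s=\gamma m/4,$$
and with $\gamma/2$ in place of $\varepsilon$. Note that $\delta^k=e^{-I}$ and $L'\subset\mathcal N$. Since $k=o(m)$, w.h.p. $|L'|\ge e^{\bar H'-I'}$. By (2.8), $\ln\#\mathcal N\ge\ln n!+\bar F'-\gamma m$. As $\gamma$ is arbitrary, (4.1) yields
$$\ln\#\mathcal N\ge\ln n!+\bar F-o(m). \tag{4.2}$$

### 4.2 Realizations of the atypical solutions

For $\nu\in\mathcal N$ we have $|\lambda\cdot(A\nu-b)|\le C\sqrt k\,\tau=o(m)$. So (2.5) and Proposition 2.2 give, uniformly on $\mathcal N$,
$$\#\nu=n!\,e^{\bar F+o(m)}\big(e^Iq_{\bar p}(\nu)\big)^T. \tag{4.3}$$
Since $T\ge1$, every $\mathcal B\subset\mathcal N$ satisfies
$$\#\mathcal B\le n!\,e^{\bar F+o(m)}\big(e^Iq_{\bar p}(\mathcal B)\big)^T. \tag{4.4}$$

**Lemma 4.1.** *If $S$ is simple and $|s|\le1/4$, then*
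$$E\sum_{\nu\in\mathcal N}q_{\bar p}(\nu)\,e^{s(S-\bar S)}\le e^{-I+Cs^2m+o(m)}.$$

Taking $s=0$, Markov's inequality and (4.4) show that (4.2) is an equality. Now fix $\vartheta>0$, and take $s$ small and of either sign. W.h.p. the solutions with $|S-\bar S|>\vartheta m$ have $q_{\bar p}$-measure at most $e^{-I-\kappa m}$. By (4.2) and (4.4), w.h.p.
$$\#\{\nu\in\mathcal N:|S-\bar S|>\vartheta m\}\le e^{-\kappa m}\,\#\mathcal N. \tag{4.5}$$

Both (4.5) and the relation $E_{q^I}S=\bar S+o(m)$ extend to statistics with $|S_i(a,j)|\le1+j$. To see this, fix a large integer $K$. Deleting the terms with $\nu_i>2K$ leaves a multiple of a simple statistic. It changes $S$ by at most $2Y$, where
$$Y=\sum_i(\nu_i-K)^+=\sum_i\nu_i-\sum_i\min(\nu_i,K).$$
The first sum on the right equals $n$ on $\mathcal N$, and has mean $n$ under $q^I$ and under $\mathbb Q$. The second is a multiple of a simple statistic. So $Y$ obeys both conclusions, and $E_{\mathbb Q}Y\le Cm/K$ is as small a multiple of $m$ as we wish.

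### 4.3 The concentration theorem

Apply (4.5) to $S=-\ln q_{\bar p}(\nu)$. By (4.3), for almost all realizations $\ln(\#\mathcal N/\#\nu)$ is close to $T(\bar H-I)$. By (2.8) and Proposition 2.2,
$$T(\bar H-I)=\bar H-I=(H_1-I)^++o(m).$$

It remains to consider $I>H_0$. Under the geometric law, every count vector with sum $n$ has probability $e^{-H_0}$, so there are at most $e^{H_0}$ of them. Each has $|\nu|^2\ge n$, so it is a solution with probability at most $(\tau/\sqrt n)^k\le e^{-I+o(m)}$. Together with (2.7), this completes the proof of our first main result.

**Theorem 4.1.** *Assume (2.1) and fix $\varepsilon>0$. If $I\ge H_0+\varepsilon m$, then w.h.p. $\mathcal N$ is empty. If $I\le H_0-\varepsilon m$, then*
$$\ln\#\mathcal N=G^*-I-D(q^I\|q^0)+o(m),$$
*where $q^I$ solves (2.3). When $I\le H_1$, $q^I$ is the Poisson law $q^0$ with mean $x^*$.*

*In the second case, fix $\vartheta>0$ and let $S=\sum_iS_i(a_i,\nu_i)$, where the $S_i$ are non-random measurable functions with $|S_i(a,j)|\le1+j$. Then w.h.p. all but a fraction $e^{-\kappa m}$ of the realizations of $\mathcal N$ satisfy*
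$$|S-E_{q^I}S|\le\vartheta m\qquad\text{and}\qquad\Big|\ln\frac{\#\mathcal N}{\#\nu}-(H_1-I)^+\Big|\le\vartheta m.$$

The admissible statistics include the content of any prescribed set of bins, and the number of bins holding exactly $j$ balls. For $I\ge H_1$, the last inequality shows that at most $e^{\vartheta m}$ count vectors carry almost all the realizations.

### 4.4 Failure of MaxEnt above the threshold

Suppose now that w.h.p. $I\ge H_1+\varepsilon m$. Let $\bar p^0=(1,\lambda_0^0,\lambda^0)$, $h_i^0$ and $\bar F^0$ be the objects of §2.3 for $I=0$. Part 3 of Proposition 2.2, applied at $I=0$ to $S=-\ln q_{\bar p^0}$ and $q=q^I$, gives
$$I\le H(q^I)\le E_{q^I}S\le H_1+D(q^I\|q_{\bar p^0})/s+Csm+o(m).$$
Taking $s$ small shows that $D(q^I\|q_{\bar p^0})\ge\kappa m$. By (2.6) and part 1 of the proposition, this divergence equals $D(q^I\|q^0)+o(m)$. Hence $\bar F\le\bar F^0-I-\kappa m$. On the other hand $\Psi$ increases with $T$, so $\bar F\ge\bar F^0-TI$. It follows that $T\ge1+\kappa$.

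Suppose also that $|b-uA_0\mathbf 1|\ge\varepsilon m$. The numbers $y_i=Ee^{h_i^0}$ are proportional to $e^{\lambda^0\cdot a_i^0}$ and sum to $n$, so $y_i=u+O(|\lambda^0|)$. By (2.8) and Gaussian integration, $b=\sum_iy_i(a_i^0+\lambda^0)$. Thus $|b-uA_0\mathbf 1|\le C|\lambda^0|m$, and so $\operatorname{Var}h_i^0=|\lambda^0|^2\ge\kappa$.

**Proposition 4.1.** *If $T>1$, and $(h,h^0)$ is jointly Gaussian with $\operatorname{Var}h^0>0$, then $E|\phi_T(h)-e^{h^0}|>0$.*

By (2.4), this expectation is continuous in $T$, the mean and the covariance. For the pairs $(h_i,h_i^0)$ these range over a compact set on which the proposition applies. So $E|\phi_T(h_i)-e^{h_i^0}|\ge\kappa$ for every $i$. Define
$$W=\big\{a\in\mathbb R^k:\phi_T(\lambda_0+\lambda\cdot a)>e^{\lambda_0^0+\lambda^0\cdot a}\big\},\qquad S=\sum_{i:\,a_i\in W}\nu_i.$$
Both $\sum_iE\phi_T(h_i)$ and $\sum_iEe^{h_i^0}$ equal $n$. So the value of $\bar S$ at $I$ exceeds its value at $0$ by
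$$\tfrac12\sum_iE\big|\phi_T(h_i)-e^{h_i^0}\big|\ge\kappa m.$$
The value at $0$ is $\sum_{a_i\in W}x_i^*+o(m)$. Applying (4.5), we obtain our second main result.

**Theorem 4.2.** *Assume (2.1), and suppose that w.h.p. $H_1+\varepsilon m\le I\le H_0-\varepsilon m$. Then w.h.p. $0<\#\mathcal N\le e^{G^*-I-\kappa m}$.*

*If also $|b-uA_0\mathbf 1|\ge\varepsilon m$, there is a non-random set $W\subset\mathbb R^k$ such that, w.h.p., all but a fraction $e^{-\kappa m}$ of the realizations satisfy*
$$\sum_{i:\,a_i\in W}\nu_i\ \ge\sum_{i:\,a_i\in W}x_i^*+\kappa m.$$

### 4.5 An example

**Example 4.1.** The entropy of a Poisson variable $X$ is concave in its mean $x$, since its second derivative is $-1/x+E\ln\big(1+\frac1{X+1}\big)<0$. So $H_1/m$ is at most the entropy of the Poisson law with mean $u$, which is strictly less than $H_0/m$. The range in Theorem 4.2 is therefore non-empty for small $\varepsilon$.

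For $n=m$ we get $H_1\le1.305\,m$ and $H_0\approx1.386\,m$. Take $\tau=1$ and $k\sim2.7\,m/\ln m$, so that $I\sim1.35\,m$. The tolerance is as large as a typical coefficient, and there are far fewer constraints than bins. Solutions exist, yet MaxEnt misplaces a fixed fraction of the balls whenever $|b-A_0\mathbf 1|\ge\varepsilon m$.

## 5 Concentration under scaling, with an unknown sum

### 5.1 Tolerances and lattice width

In this section $A$ is a fixed real $k\times m$ matrix of rank $k<m$, and $r=m-k$. We assume that $\ker A$ contains no non-zero $x\ge0$, so that the constraints bound the sum. The data range over the open cone $\mathcal K=\{Ax:x>0\}$.

For $b\in\mathcal K$, the maximizer $x^*(b)$ of $G$ on $\{x\ge0:Ax=b\}$ is positive, because $-x\ln x$ has infinite slope at $0$. The Hessian $\nabla^2G(x)$ is negative semidefinite with kernel $\mathbb Rx$, so it is negative definite on $\ker A$. Hence $x^*(b)$ is unique and smooth in $b$, and $\nabla G(x^*)=A^T\lambda^*$ for some $\lambda^*$.

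Let $\tau(c)\in(0,1]$ be given for $c\ge1$. For $\sigma\in(0,1]$, draw $\nu$ with probability proportional to $\#\nu$ from
$$\{\nu\in\mathbb N^m:\|A\nu-cb\|_\infty\le\sigma\tau(c)\}.$$

We say that $\tau$ *permits concentration* if, for every $\sigma$ and all sequences $c_j\to\infty$ and $b_j\to b\in\mathcal K$, this set is eventually non-empty and $\nu/c_j\to x^*(b)$ in probability.

It *permits Gaussian fluctuations* if, in addition, $(\nu-c_jx^*(b_j))/\sqrt{c_j}$ always converges to the law on $\ker A$ with density proportional to $\exp\big(\frac12v^T\nabla^2G(x^*(b))\,v\big)$.

Let $\Pi$ be the orthogonal projection on $\ker A$, and let $A^+$ be the pseudoinverse of $A$. For $Q\ge1$ define
$$\Delta(Q,\tau)=\min_{z\in\mathbb Z^m\setminus\{0\}}\big(Q|\Pi z|+\tau|z|\big).$$
This is small when a short integer vector lies close to the row space of $A$.

The map $M(y)=(\Pi y/Q,\ Ay/\tau)$ sends $\mathbb Z^m$ to a lattice in $\ker A\times\mathbb R^k$. Its dual consists of the vectors $(Q\Pi z,\ \tau(A^+)^Tz)$, so the shortest non-zero dual vector has length of order $\Delta(Q,\tau)$. In dimension $m$, the covering radius of a lattice times that length is bounded by a constant depending only on $m$ [Ban93]. So if $\Delta\to\infty$, the diameter of the Voronoi cell of $M(\mathbb Z^m)$ tends to $0$.

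### 5.2 The tolerance needed for concentration

**Theorem 5.1.** *Let $A$ have rank $k<m$ and no non-zero non-negative vector in its kernel, and let $0<\tau(c)\le1$.*

1. *$\tau$ permits concentration if and only if $\Delta(c,\tau(c))\to\infty$.*
2. *$\tau$ permits Gaussian fluctuations if and only if $\Delta(\sqrt c,\tau(c))\to\infty$.*

*Proof.* We omit the index $j$, and put $y=\nu-cx^*$. We always have $\#\nu\le e^{G(\nu)}$. When all $\nu_i\asymp c$, Stirling's formula gives
$$\#\nu\sim e^{G(\nu)}\Big(2\pi\sum_i\nu_i\Big)^{1/2}\prod_i(2\pi\nu_i)^{-1/2}.$$

Suppose that $\Delta(c,\tau)\to\infty$. Then some integer vector has $|y|=o(c)$ and $|Ay|=o(\tau)$. It is eventually a solution, and it has $e^{cG^*-o(c)}$ realizations. There are $O(c^m)$ solutions in all. By compactness and the uniqueness of $x^*$, those with $|y|\ge\vartheta c$ have $G(\nu)\le c(G^*-\kappa)$. This proves concentration.

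Suppose that $\Delta(\sqrt c,\tau)\to\infty$. By the previous case we may restrict to $|y|\le\vartheta c$, with $\vartheta$ small. Put $(v,w)=M(y)$, with $Q=\sqrt c$. The solutions are those with $w\in[-\sigma,\sigma]^k$. By Taylor's formula, $\#\nu$ is proportional to
$$\exp\big(\tfrac12v^T\nabla^2G(x^*)\,v+\tau\lambda^*\cdot w+o(1)\big),$$
uniformly for bounded $v$. With the same normalization, it is at most $Ce^{-\kappa|v|^2}$ throughout the restricted range. The points $(v,w)$ lie on a shifted lattice whose cells shrink to a point, so sums over them are Riemann sums. The displayed density factorizes, and so $v$ has the stated limit. Since $y/\sqrt c=v+O(c^{-1/2})$, so does $y/\sqrt c$.

For necessity, let $Q=c$ in part 1 and $Q=\sqrt c$ in part 2. Suppose that along a sequence $c\to\infty$ there are integer vectors $z\ne0$ with $Q|\Pi z|+\tau|z|\le B$. Then $|z|\ge1$ and $\Pi z\to0$.

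Fix $b\in\mathcal K$. Near $b$, the function $z\cdot x^*(\cdot)$ has gradient $(A^+)^Tz+o(1)$, and $|(A^+)^Tz|\ge\kappa$. So some $b_c=b+O(1/c)$ has $c\,z\cdot x^*(b_c)\in\mathbb Z+\frac12$. A solution for $b_c$ with $|y|\le\sigma Q$ would satisfy
$$|z\cdot y|\le|\Pi z|\,|y|+|z\cdot A^+Ay|\le C\sigma B<\tfrac12$$
for small $\sigma$. This is impossible, because $z\cdot\nu$ is an integer. So no solution has $|y|\le\sigma Q$, which contradicts the respective limit. ∎

Minkowski's theorem gives $\Delta(Q,\tau)\le C(Q^r\tau^k)^{1/m}$. So for every matrix, concentration needs $c^r\tau^k\to\infty$, and Gaussian fluctuations need $c^{r/2}\tau^k\to\infty$. Typical matrices come within a logarithm of these bounds.

**Proposition 5.1.** *Fix $\gamma\ge0$. For Lebesgue-almost every $A$ as in Theorem 5.1, with $\tau$ specified for large $c$:*

1. *$\tau(c)=c^{-r/k}(\ln c)^{\gamma/k}$ permits concentration if and only if $\gamma>1$.*
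2. *$\tau(c)=c^{-r/2k}(\ln c)^{\gamma/k}$ permits Gaussian fluctuations if and only if $\gamma>1$.*

**Example 5.1.** In Example 1.1, $A=(1,\sqrt2)$. Since $|q\sqrt2-p|\ge\kappa/|q|$ for integers $p$ and $q\ne0$, we have $\Delta(Q,\tau)\asymp\sqrt{Q\tau}$. So $\tau$ permits concentration exactly when $c\tau\to\infty$, and Gaussian fluctuations exactly when $\sqrt c\,\tau\to\infty$. The theorems of [Oik16] require $\tau\ge1+\sqrt2$.

## 6 Conclusion

The counting argument for maximum entropy has a sharp limit of precision. With many bins and generic coefficients, that limit is the entropy of the Poisson counts, and the program (2.3) describes the realizations on both sides of it. With a fixed matrix and an unknown sum, the limit is given by a lattice width.

Our concentration results are asymptotic and concern equalities. In §4 the sum is known, and the Gaussian form of the perturbation is used. In particular, its unbounded tails are the reason that $H_0$ does not depend on $b$. We have not treated integer matrices with many bins, or $k$ proportional to $m$.

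## Appendix A Proofs

#### Proof of Proposition 2.1

Choose a constant $\theta\in(0,1)$ with $\theta H_0\le\varepsilon m/2$, and then a large constant $\Lambda$. W.h.p. the operator norm of $A$ is at most $(R+3)\sqrt m$.

For a fixed unit vector $e$, the events $e\cdot a_i\ge\Lambda+1$ are independent, and have probability at least $4\alpha$ for a constant $\alpha>0$. So at least $2\alpha m$ of them occur, except with probability $e^{-\kappa m}$. Take a net of the unit sphere with mesh $\sqrt\alpha/(R+3)$ and $e^{O(k)}$ points. Moving $e$ by the mesh changes at most $\alpha m$ of the numbers $e\cdot a_i$ by more than 1. So w.h.p. every unit vector $e$ has $e\cdot a_i\ge\Lambda$ for at least $\alpha m$ indices.

On this event, write $\lambda=|\lambda|e$. Let $y$ be constant on those indices and zero elsewhere, with sum $n(1+\frac12\operatorname{sign}\lambda_0)$. Its entries are bounded. Let $q_i$ be the mixture, with weights $1-\theta$ and $\theta$, of the geometric law of mean $u$ and the law on $\{\lfloor y_i\rfloor,\lceil y_i\rceil\}$ of mean $y_i$. Then $H(q)\ge(1-\theta)H_0$ and $U(q)\le Cm$. The variational formula for $\Psi$ gives
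$$\Phi(p)\ge\frac{\varepsilon m}2\,T+\frac{\theta n}2|\lambda_0|+\Big(\frac{\theta n\Lambda}2-R(R+4)m\Big)|\lambda|-Cm.$$
For large $\Lambda$ this is the claim.

Off the event, $\Psi\ge0$ gives $\Phi(p)\ge-Cm|p|$. Taking expectations proves the bound for $\bar\Phi$. The argument is unchanged when $\Xi$ is multiplied by a number in $[1/2,1]$.

#### Proof of Proposition 2.2

1. By (2.4), $\Phi(\bar p)$ and the $k+2$ components of $\nabla\Phi(\bar p)$ have variance $O(m)$. So $\Phi(\bar p)=\bar F+o(m)$ and $|\nabla\Phi(\bar p)-\nabla\bar\Phi(\bar p)|=o(m)$. The vector $p^*-\bar p$ is bounded w.h.p., and $\nabla\bar\Phi(\bar p)\cdot(p^*-\bar p)\ge0$ by optimality. Convexity then gives
$$\Phi(\bar p)\ge\Phi(p^*)\ge\Phi(\bar p)-o(m).$$
Finally, $D(q^I\|q_{\bar p})\le\Phi(\bar p)-F(I)$ by (2.6).

2. By Taylor's formula it suffices to show that $E_{\mathbb Q}e^{|S_i|/2}\le C$. This is clear for bounded $S_i$. In the other case it follows from (2.4) and the Cauchy–Schwarz bound
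$$\sum_jq(j)^{1/2}\le C\Big(\sum_j(1+j)^2q(j)\Big)^{1/2}.$$

3. By part 2 and Markov's inequality, $\ln E_{q_{\bar p}}e^{\pm s(S-\bar S)}\le Cs^2m+o(m)$. The Gibbs variational principle gives
$$\pm s(E_qS-\bar S)\le D(q\|q_{\bar p})+\ln E_{q_{\bar p}}e^{\pm s(S-\bar S)},$$
which is the stated bound. Take $q=q^I$ and let $s\to0$. The last claim follows from $H(q^I)=E_{q^I}(-\ln q_{\bar p})-D(q^I\|q_{\bar p})$.

#### Proof of Proposition 3.1

The region in question is covered by $O((R/\omega)^2)$ balls of radius $2\omega\sqrt m$. Two integer points of one ball differ by a vector of $\ell_1$ norm at most $l=\lfloor16\omega^2m\rfloor$. There are at most $\binom{2m+l}{l}$ such vectors. This is below $e^{\varepsilon m/16}$ when $\omega$ is small.

#### Proof of Lemma 3.1

We extract pieces as long as the uncovered set $P_0$ has at least $|L|/2$ points. Put $\gamma=\varepsilon/(4R^2)$. Among the non-empty subsets of $P_0$, let $P_1$ maximize $\ln|P_1|+\gamma|z|^2$, where $z$ is the centroid of the subset. Then $|P_1|\ge e^{-\varepsilon m/4}|P_0|$. By maximality, a subset forming a fraction $\pi$ of $P_1$, with centroid $z+d$, satisfies
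$$\gamma\big(2z\cdot d+|d|^2\big)\le\ln(1/\pi). \tag{A.1}$$

For uniform $\nu\in P_1$, put $Y=z\cdot(\nu-z)$. Applying (A.1) to $\{Y>0\}$ gives
$$EY^+\le\frac{\pi\ln(1/\pi)}{2\gamma}\le\frac1{2e\gamma}.$$
Since $EY=0$, fewer than a quarter of the points have $Y<-1/\gamma$. Delete them.

Let $\hat z$ be a unit vector with $z\in\mathbb R\hat z$. Delete also the points within $\omega\sqrt m$ of the line $\mathbb R\hat z$. By Proposition 3.1 these form at most another quarter. What remains is the piece $P$. It has $|P|\ge|P_1|/2$, so parts 1 and 2 hold.

Let $w$ be a unit vector orthogonal to $\hat z$, and let $s\ge0$. If $\{\nu\in P:w\cdot\nu\ge s\}$ is non-empty, then for this subset $|d|\ge s$ and $z\cdot d\ge-1/\gamma$. By (A.1) it forms a fraction at most $e^{2-\gamma s^2}$ of $P_1$. So the fraction of $P$ with $|w\cdot\nu|\ge s$ is at most $4e^2e^{-\gamma s^2}$. Since $e_\nu$ is orthogonal to $\hat z$ and $|\nu^\perp|\ge\omega\sqrt m$, part 3 follows with $\kappa=\gamma\omega^2$.

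#### Proof of Lemma 4.1

The summand is $\prod_iw_i(a_i,\nu_i)$, where
$$w_i(a_i,j)=q_{T,h_i}(j)\exp\big(s(S_i(a_i,j)-E_{\mathbb Q}S_i)\big).$$
For both kinds of simple statistic, $w_i\le C$. By Proposition 2.2, $E\sum_jw_i(a_i,j)\le e^{Cs^2}$.

Partition the bins into at most $m/k$ blocks, each of size at most $2k$. Every $\nu$ with sum $n$ has a block $J$ with $\sum_{i\in J}\nu_i^2\ge\sum_{i\in J}\nu_i\ge k/R$. Given the columns outside $J$, the coordinates of $A\nu$ are independent Gaussians of variance at least $k/R$. So the conditional probability that $\nu\in\mathcal N$ is at most
$$\big(\tau\sqrt{R/k}\big)^k=e^{-I}(Rm/k)^{k/2}=e^{-I+o(m)}.$$

Bound the factors $w_i$ with $i\in J$ by $C$, at a total cost $C^{2k}=e^{o(m)}$. There are at most $(m/k)\binom{n+2k}{2k}=e^{o(m)}$ choices of $J$ and of the entries in $J$. Summing freely over the other entries, and using the independence of the columns, gives at most $e^{Cs^2m}$.

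#### Proof of Proposition 4.1

Suppose that $h^0=\ln\phi_T(h)$ almost surely. Then $h$ is non-degenerate, and $h^0$ has zero conditional variance given $h$. So $h^0$ is affine in $h$, and by continuity $\ln\phi_T$ is affine on $\mathbb R$. But as $z=e^{h/T}\to0$,
$$\phi_T(h)=z+(2^{1-1/T}-1)z^2+O(z^3).$$
The first term forces $\phi_T(h)=z$, and the second then forces $T=1$.

#### Proof of Proposition 5.1

By Theorem 5.1 it suffices to decide whether $\Delta(Q,\tau)\to\infty$ for $\tau=Q^{-r/k}(\ln Q)^{\gamma/k}$. Almost every $A$ has the form $(A_1\ A_2)$ with $A_1$ invertible. Put $Y=(A_1^{-1}A_2)^T$. For $z=(q,p)\in\mathbb Z^k\times\mathbb Z^r$ we have $|\Pi z|\asymp|Yq-p|$. Let
$$\psi(q)=|q|^k(\ln|q|)^\gamma\operatorname{dist}(Yq,\mathbb Z^r)^r.$$
By the Khintchine–Groshev theorem [Spr79], for almost every $Y$ the following holds as $|q|\to\infty$: $\psi(q)\to\infty$ if $\gamma>1$, and $\liminf\psi(q)=0$ if $\gamma\le1$. Also, for almost every $Y$, we have $Yq\notin\mathbb Z^r$ whenever $q\ne0$.

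Suppose that $\Delta$ is bounded along a sequence $Q\to\infty$. The minimizers then have $|q|\to\infty$, $|q|=O(1/\tau)$ and $|Yq-p|=O(1/Q)$. So $\psi(q)$ is bounded along them, which forces $\gamma\le1$.

Conversely, if $\gamma\le1$, take $|q|\to\infty$ with $\psi(q)$ bounded, and choose $Q\to\infty$ so that $\tau=1/|q|$. Then $\operatorname{dist}(Yq,\mathbb Z^r)=O(1/Q)$, and $\Delta$ is bounded along this sequence.
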